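# Monotone projections and the evaluation complexity of common fixed points of asymptotically quasi-ϕ-nonexpansive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monotone projection method is given for closed asymptotically quasi-ϕ-nonexpansive mappings with known constants and a common fixed point. It converges strongly in every reflexive, smooth, locally uniformly convex Banach space, without asymptotic regularity or boundedness of the fixed point set. For finitely many mappings in a smooth $q$-uniformly convex space, we bound the number of evaluations it needs to find a point $z$ such that $(z,z)$ is within $\varepsilon$ of all their graphs. If $\ell_q$ is also finitely representable in the space, every deterministic or randomized method obeys a worst-case lower bound of the same form, for all sequences of constants and any finite number of mappings. This covers infinite-dimensional $L^p$, $1<p<\infty$. In the same spaces, the usual residuals can be made arbitrarily small at a single point, at a cost bounded in advance, exactly when the constants force all the mappings but at most one to be quasi-ϕ-nonexpansive.

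**Keywords.** Asymptotically quasi-ϕ-nonexpansive mapping; Generalized projection; Common fixed point; Oracle complexity.

## 1. Introduction-preliminaries

Throughout, $E$ is a real smooth Banach space with normalized duality mapping $J$, and $C$ is a nonempty closed convex subset of $E$. Alber's functional [1] is $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$. It satisfies
$$(\|x\|-\|y\|)^2\le\phi(x,y)\le(\|x\|+\|y\|)^2. \tag{1.1}$$

Let $T:C\to C$ have fixed point set $F(T)$. We call $T$ *closed* if $x_n\to x$ and $Tx_n\to y$ imply $Tx=y$. We call it *uniformly asymptotically regular* if $\|T^{n+1}x-T^nx\|\to0$ uniformly on bounded subsets of $C$. Given a sequence $\mathbf k=\{k_n\}\subset[1,\infty)$, we call $T$ *$\mathbf k$-quasi-ϕ-Lipschitzian* if $F(T)\ne\emptyset$ and
$$\phi(p,T^nx)\le k_n\phi(p,x),\qquad \forall p\in F(T),\ x\in C,\ n\ge1. \tag{1.2}$$
If $k_n\equiv1$, then $T$ is *quasi-ϕ-nonexpansive*. If $k_n\to1$, then $T$ is *asymptotically quasi-ϕ-nonexpansive* [2, 3], a notion modelled on that of Goebel and Kirk [4].

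Takahashi, Takeuchi and Kubota [5] obtained strong convergence in Hilbert spaces by projecting the initial point onto a decreasing sequence of convex sets. Qin, Cho, Kang and Zhou [6] and Kimura and Takahashi [7] developed such monotone, or shrinking, projection methods in Banach spaces. For two asymptotically quasi-ϕ-nonexpansive mappings, Lv [8] stated the following result, where $\Pi$ is the generalized projection of Lemma 1.3.

**Theorem L.** *Let $E$ be uniformly convex and uniformly smooth. Let $T,S:C\to C$ be closed, uniformly asymptotically regular and asymptotically quasi-ϕ-nonexpansive with constants $k_n$. Suppose that $F=F(T)\cap F(S)$ is nonempty and bounded. Put $C_1=C$, $x_1=\Pi_Cx_0$ and*
$$\begin{cases}
z_n=J^{-1}(\beta_nJx_n+\gamma_nJT^nx_n+\delta_nJS^nx_n),\\
y_n=J^{-1}(\alpha_nJx_1+(1-\alpha_n)Jz_n),\\
C_{n+1}=\{z\in C_n:\phi(z,y_n)\le\phi(z,x_n)+\alpha_n(\|x_1\|^2+2\langle z,Jx_n-Jx_1\rangle)+(k_n-1)M_n\},\\
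x_{n+1}=\Pi_{C_{n+1}}x_1,
\end{cases}$$
*where $M_n=\sup_{z\in F}\phi(z,x_n)$. If the parameters lie in $(0,1)$, $\beta_n+\gamma_n+\delta_n=1$, $\alpha_n,\beta_n\to0$ and $\liminf\gamma_n\delta_n>0$, then $x_n\to\Pi_Fx_1$.*

Related theorems treat families of mappings, wider asymptotic classes, and uniformly smooth, strictly convex spaces with the Kadec–Klee property [9–11]. These results are qualitative, and they typically assume asymptotic regularity or a uniform Lipschitz condition. Kohlenbach and Lambov [12] gave explicit upper bounds for Krasnoselski–Mann iterations of asymptotically quasi-nonexpansive mappings, under summability and Lipschitz-type conditions. For one nonexpansive mapping in a Hilbert space, the optimal number of evaluations for residual $\varepsilon$ has order $1/\varepsilon$ [13, 14]; see also [15]. We know of no earlier matching bounds in terms of the constants in (1.2).

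In this paper we reach the limit in Theorem L under weaker hypotheses, by a modified iteration, and we determine the cost of approximating a common fixed point. Three notions are needed.

First, put $\hat k_0=1$ and
$$\hat k_n=\min\{k_{n_1}\cdots k_{n_j}:n_1+\dots+n_j=n,\ n_1,\dots,n_j\ge1\}.$$
Then $\hat k_{m+n}\le\hat k_m\hat k_n$, and (1.2) holds with $\hat k_n$ in place of $k_n$. For $t>0$ define
$$\mu_{\mathbf k}(t)=\inf\{n\ge1:\max(\hat k_{n-1},\hat k_n)\le1+t\}\in\mathbb N\cup\{\infty\}.$$
This function is nonincreasing, and it is finite if $k_n\to1$. For sequences $\mathbf k_i=\{k_{i,n}\}$ we write $\mu_i=\mu_{\mathbf k_i}$. If there are finitely many, we put
$$\Psi(t)=\frac1t\sum_i\mu_i(t).$$

Second, we measure accuracy by the distance from $(z,z)$ to the graph of $T$:
$$\rho_T(z)=\inf_{x\in C}\max\{\|z-x\|,\|z-Tx\|\},\qquad z\in C.$$

**Remark 1.1.** Always $\rho_T(z)\le\|z-Tz\|$. If $T$ is closed, then $\rho_T(z)=0$ exactly when $Tz=z$. If $T$ is $L$-Lipschitz, then $\|z-Tz\|\le(1+L)\rho_T(z)$.

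Third, a *deterministic method with $N$ evaluations* makes $N$ calls. At each call it chooses a pair $(i,x)$, $x\in C$, as a function of the earlier answers, and receives $T_ix$. It then returns a point $z\in C$. It knows $E$, $C$, the initial point, the sequences $\mathbf k_i$ and the required accuracy, and all its other computations are free. A *randomized method* is a deterministic method drawn at random.

Theorem 2.1 proves strong convergence in reflexive, smooth, locally uniformly convex spaces. For a finite family in a $q$-uniformly convex space, it gives $\max_i\rho_{T_i}(z)\le\varepsilon$ within $\Psi(c\varepsilon^q)$ evaluations. If $\ell_q$ is finitely representable in $E$ and $\varepsilon\le1/200$, Theorem 2.3 shows that every method needs at least $\Psi((100\varepsilon)^q)/32$ evaluations in the worst case. It also explains the use of $\rho_T$. For two mappings as in Theorem L with $k_1>1$, no fixed number of evaluations guarantees that $\|z-Tz\|$ and $\|z-Sz\|$ are both small. The rest of this section collects the tools, and Section 2 contains the theorems and their corollaries.

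The space $E$ is *locally uniformly convex* if $\|y_n\|\to\|x\|$ and $\|x+y_n\|\to2\|x\|$ imply $y_n\to x$. For $2\le q<\infty$, it is *$q$-uniformly convex with constant $\kappa>0$* if
$$1-\tfrac12\|x+y\|\ge\kappa\|x-y\|^q\qquad\text{whenever }\|x\|=\|y\|=1.$$
Such a space is reflexive and locally uniformly convex. We say that $\ell_q$ is *finitely representable* in $E$ if $E$ contains a $(1+\beta)$-isomorphic copy of $\ell_q^d$ for every $d$ and every $\beta>0$. By Dvoretzky's theorem [16], this holds for $q=2$ in every infinite-dimensional space.

**Remark 1.2.** A reflexive, strictly convex space with the Kadec–Klee property and a Fréchet differentiable norm is locally uniformly convex. Indeed, let $x,y_n$ be unit vectors with $\|x+y_n\|\to2$, and let $f_n$ be a norming functional of $x+y_n$. Then $f_n(x)\to1$ and $f_n(y_n)\to1$. Šmulian's criterion gives $f_n\to Jx$, so $\langle y_n,Jx\rangle\to1$. Reflexivity and strict convexity give $y_n\rightharpoonup x$, and the Kadec–Klee property gives $y_n\to x$. In particular, the uniformly smooth spaces mentioned above are covered.

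**Lemma 1.3.** [1] *Let $E$ be reflexive, strictly convex and smooth, let $D\subset E$ be nonempty, closed and convex, and let $x\in E$. Then $\phi(\cdot,x)$ has a unique minimizer $\Pi_Dx$ on $D$, and*
$$\phi(z,\Pi_Dx)+\phi(\Pi_Dx,x)\le\phi(z,x),\qquad\forall z\in D.$$

The next four lemmas are of a standard kind. We prove them in the forms we need.

**Lemma 1.4.** *If $E$ is locally uniformly convex, $z_n\to p$ and $\phi(z_n,y_n)\to0$, then $y_n\to p$.*

**Proof.** By (1.1), $\|y_n\|\to\|p\|$, so we may assume $p\ne0$. The definition of $\phi$ gives $\langle p,Jy_n\rangle\to\|p\|^2$. Hence $\|y_n\|\|p+y_n\|\ge\langle p+y_n,Jy_n\rangle\to2\|p\|^2$, and so $\|p+y_n\|\to2\|p\|$. ∎

**Lemma 1.5.** *Let $E$ be $q$-uniformly convex with constant $\kappa$, let $M>0$, and put $c_0=\min\{1/4,\kappa(2M)^{2-q}\}$. If $0<\varepsilon\le1$, $\|x\|\le M$ and $\|x-y\|\ge\varepsilon$, then $\phi(x,y)\ge c_0\varepsilon^q$.*

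**Proof.** Put $a=\|x\|$, $b=\|y\|$ and $d=\min(a,b)$. If $|a-b|\ge\varepsilon/2$, use (1.1). Otherwise $d>0$. Put $x'=x/a$ and $y'=y/b$. From $\|x-y\|\le|a-b|+d\|x'-y'\|$ we get $\|x'-y'\|\ge\varepsilon/(2d)$. Therefore
$$\phi(x,y)\ge2ab(1-\langle x',Jy'\rangle)\ge2d^2(2-\|x'+y'\|)\ge\kappa(2d)^{2-q}\varepsilon^q\ge c_0\varepsilon^q.\qquad∎$$

**Lemma 1.6.** *If $z$ lies on the segment $[p,y]$, then $\phi(p,z)\le\phi(p,y)$.*

**Proof.** The function $g(s)=\|p+s(y-p)\|^2$ is convex and differentiable, and $\phi(p,p+s(y-p))=g(0)-g(s)+sg'(s)$. For $0\le s\le1$, the value at $1$ minus the value at $s$ is at least $s(g'(1)-g'(s))\ge0$. ∎

**Lemma 1.7.** *Let $\ell_q$, $2\le q<\infty$, be finitely representable in $E$. Let $X$ be a finite-dimensional $\ell_q$-space, with norm $|\cdot|$ and Alber functional $\psi$. For every $\beta>0$, $X$ can be identified linearly with a subspace of $E$ so that $|x|\le\|x\|\le\frac43|x|$ on $X$ and $|\phi(x,y)-\psi(x,y)|\le\beta$ for $|x|,|y|\le3$.*

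**Proof.** Embeddings into $E$ induce norms on $X$ with $|x|\le\|x\|_j\le(1+1/j)|x|$. The differentiable convex functions $\|\cdot\|_j^2$ converge to the differentiable function $|\cdot|^2$, uniformly on bounded sets. By [17, Theorem 25.7], their gradients also converge uniformly on bounded sets. Since $2\langle x,Jy\rangle$ is the derivative of $\|\cdot\|^2$ at $y$ in the direction $x$, any large $j$ will do. ∎

## 2. Main results

The iteration below uses the nested sets of [5, 6], and its limit is identified through their intersection, as in [7]. It tests two consecutive powers of each mapping, and it lowers its tolerance only after a short step. The number $M_n$ of Theorem L, which depends on the unknown set $F$, is replaced by a trial bound that is doubled when necessary.

**Theorem 2.1.** *Let $E$ be reflexive, smooth and locally uniformly convex, and let $I$ be a nonempty set. For $i\in I$, let $T_i:C\to C$ be closed and $\mathbf k_i$-quasi-ϕ-Lipschitzian, with $\mu_i(t)<\infty$ for all $t>0$. Assume $F=\bigcap_iF(T_i)\neq\emptyset$. Choose $x_1\in C$, put $C_1=C$ and $R_1=\delta_1=1$, and at step $n$ form*
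$$\begin{cases}
y_{n,i}=T_i^{\,\mu_i(\delta_n/R_n)-1}x_n,\\
Y_n=\{y_{n,i},\,T_iy_{n,i}:i\in I\},\\
D_n=\{z\in C_n:\phi(z,x_1)\le R_n,\ \ \phi(z,y)\le\phi(z,x_n)+\delta_n\ \ \forall y\in Y_n\}.
\end{cases}$$

- *If $D_n=\emptyset$, restart: put $C_{n+1}=C$, $x_{n+1}=x_1$, $R_{n+1}=2R_n$ and $\delta_{n+1}=\delta_n$.*
- *If $D_n\ne\emptyset$, put $C_{n+1}=D_n$, $x_{n+1}=\Pi_{D_n}x_1$ and $R_{n+1}=R_n$. If $\phi(x_{n+1},x_n)\le\delta_n$, call the step short and put $\delta_{n+1}=\delta_n/2$. Otherwise call it long and put $\delta_{n+1}=\delta_n$.*

*Let $R\ge\max\{1,2\phi(w,x_1)\}$ for some $w\in F$. Then the following hold.*

1. *For each integer $s\ge0$ there is exactly one short step $n=n(s)$ with $\delta_n=2^{-s}$, and $n(s)\le3R2^s$. The point $z_s=x_{n(s)+1}$ satisfies $\phi(z_s,y)\le2^{1-s}$ for all $y\in Y_{n(s)}$.*
2. *The sequence $\{x_n\}$ converges strongly to $\Pi_Fx_1$, the unique minimizer of $\phi(\cdot,x_1)$ on $F$.*
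3. *Suppose that $I$ is finite and $E$ is $q$-uniformly convex. Put $c=c_0/(12R)$, with $c_0$ as in Lemma 1.5 for $M=\|x_1\|+\sqrt R$. For every $\varepsilon\in(0,1]$, after at most $\Psi(c\varepsilon^q)$ evaluations the iteration produces a point $z_s$ within $\varepsilon$ of every point of $Y_{n(s)}$. In particular, $\max_i\rho_{T_i}(z_s)\le\varepsilon$.*

**Proof.** The function $\phi(\cdot,x_1)$ is convex and continuous, and $\phi(\cdot,y)-\phi(\cdot,x_n)$ is affine and continuous. So every $D_n$ is closed and convex, the iteration is well defined, and $x_n=\Pi_{C_n}x_1$ for all $n$. The definition of $\mu_i$ gives
$$\phi(w,y)\le(1+\delta_n/R_n)\phi(w,x_n),\qquad\forall w\in F,\ y\in Y_n. \tag{2.1}$$

First, we show that
$$w\in F,\quad\phi(w,x_1)\le R_n\quad\Longrightarrow\quad w\in D_n. \tag{2.2}$$
Take such a $w$. If $n=1$ or step $n-1$ was a restart, then $w\in C=C_n$. Otherwise $R_n=R_{n-1}$, and $w\in D_{n-1}=C_n$ by induction. Lemma 1.3 now gives $\phi(w,x_n)\le\phi(w,x_1)\le R_n$, and (2.1) yields $w\in D_n$. Consequently a restart requires $R_n<\phi(w,x_1)$ for every $w\in F$. Hence $R_n\le R$ for all $n$, and there are finitely many restarts.

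Next, we count the steps with $\delta_n\ge2^{-s}$. At a step that is not a restart, Lemma 1.3 gives
$$\phi(x_n,x_1)+\phi(x_{n+1},x_n)\le\phi(x_{n+1},x_1)\le R_n. \tag{2.3}$$
The steps with $R_n=2^j$ are consecutive. By (2.3), fewer than $2^{j+s}$ of them are long with $\delta_n\ge2^{-s}$, and at most one is a restart. In the whole iteration there are at most $s+1$ short steps with $\delta_n\ge2^{-s}$. So the number of steps with $\delta_n\ge2^{-s}$ is at most
$$\sum_{j\ge0,\ 2^j\le R}2^{j+s}+s+1\le3R2^s.$$
The last of them is the required step $n=n(s)$. Since $z_s\in D_n$, we have $\phi(z_s,y)\le\phi(z_s,x_n)+\delta_n\le2\delta_n$ for $y\in Y_n$. This proves (1).

Next, we prove convergence. Choose $n_0$ after the last restart, and put $C_\infty=\bigcap_{n\ge n_0}D_n$. These sets are decreasing, nonempty and weakly compact, so $p=\Pi_{C_\infty}x_1$ exists. For $n\ge n_0$, the numbers $\phi(x_n,x_1)$ increase to a limit $\ell\le\phi(p,x_1)$. A weak cluster point $u$ of $\{x_n\}$ belongs to $C_\infty$, and $\phi(u,x_1)\le\ell$ by weak lower semicontinuity. Thus $\ell=\phi(p,x_1)$, and
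$$\phi(p,x_n)\le\phi(p,x_1)-\phi(x_n,x_1)\to0.$$
Lemma 1.4 gives $x_n\to p$. By (1) and the same lemma, $y_{n(s),i}\to p$ and $T_iy_{n(s),i}\to p$ for each $i$. Since $T_i$ is closed, $p\in F$.

Let $w\in F$ satisfy $\phi(w,x_1)\le\phi(p,x_1)$. As $\phi(p,x_1)\le R_{n_0}$, (2.2) gives $w\in C_\infty$, and so $w=p$. This proves (2).

Finally, take the least $s$ with $2^{1-s}<c_0\varepsilon^q$. Then $2^{-s}\ge c_0\varepsilon^q/4$. By (1.1), $\|z_s\|\le M$, so Lemma 1.5 gives $\|z_s-y\|<\varepsilon$ for $y\in Y_{n(s)}$. Also $n(s)\le1/(c\varepsilon^q)$. For $n\le n(s)$ we have $\delta_n/R_n\ge c\varepsilon^q$, so step $n$ uses at most $\sum_i\mu_i(c\varepsilon^q)$ evaluations. This proves (3). ∎

**Remark 2.2.** For two mappings with $k_n\to1$ and $x_1=\Pi_Cx_0$, the limit is that of Theorem L. Uniform asymptotic regularity, boundedness of $F$ and the control sequences are not needed, and the assumptions on $E$ are weaker. The iteration does not use $R$, $q$, $\kappa$ or $\varepsilon$.

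Parts (1) and (2) extend to the total asymptotic class of [10], where
$$\phi(p,T^jx)\le\phi(p,x)+\nu_j\xi(\phi(p,x))+\nu_j'$$
with $\xi$ increasing and $0\le\nu_j,\nu_j'\to0$. Replace $\mu_i(\delta_n/R_n)$ by an $m\ge2$ such that $\nu_j\xi(R_n)+\nu_j'\le\delta_n$ for $j=m-1,m$. Then (2.2) still holds, and the rest of the proof is unchanged.

We turn to lower bounds. Hiding coordinates that can only be discovered one at a time is a classical technique [18, 19], and Dvoretzky's theorem has been used to transfer such bounds between spaces [20]. The additional task here is to make each useful discovery cost about $\sum_i\mu_i(t)$ evaluations, while (1.2) holds for every power and at every point.

**Theorem 2.3.** *Let $E$ be smooth, and let $\ell_q$, $2\le q<\infty$, be finitely representable in $E$. Let $\mathbf k_1,\dots,\mathbf k_r$ be arbitrary sequences in $[1,\infty)$. Let $0<\varepsilon\le1/200$, put $t=(100\varepsilon)^q$, and let $N$ be a positive integer.*

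*(A) Suppose $N\le\Psi(t)/32$, where $\Psi(t)=\infty$ is allowed. Then there are a compact convex subset $C$ of the unit ball and a finitely supported probability distribution on $r$-tuples $(T_1,\dots,T_r)$ of self-mappings of $C$ with the following property. Every deterministic method with $N$ evaluations returns, with probability at least $1/2$, a point $z$ with $\max_i\rho_{T_i}(z)>\varepsilon$.*

*(B) Suppose $k_{i,1}>1+t$ for two different indices $i$. Then, with no restriction on $N$, the same holds with the conclusion $\max_i\|z-T_iz\|>\varepsilon$.*

*In both cases every $T_i$ is Lipschitz and $\mathbf k_i$-quasi-ϕ-Lipschitzian. For each tuple there is a point $p$ such that $F(T_i)=\{p\}$ and $T_i^{N+1}\equiv p$ for all $i$.*

**Proof.** Note that $t\le1/4$. Put
$$K=\lfloor1/t\rfloor,\qquad\tau=\log(1+t),\qquad\omega=\Big(\frac t{8q}\Big)^{1/q},\qquad\zeta=\frac1{8N}.$$
Then $t/2\le\tau\le t\le1/K\le2t$. Since $(8q)^{1/q}\le4$, we also have $25\varepsilon\le\omega\le K^{-1/q}\le1$.

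Choose integers $1\le m_i\le\mu_i(t)$ as follows. In case (A), choose them so that $m=\sum_im_i\ge32tN$, which gives $N\le Km/16$. In case (B), number the two given indices $1$ and $2$, and take $m_1=m_2=2$ and all other $m_i=1$.

The functions $h_i(n)=\min\{\log\hat k_{i,n},\tau\}$ satisfy
$$h_i(0)=0,\qquad h_i(b+n)\le h_i(b)+h_i(n),\qquad h_i(n)\le k_{i,n}-1\quad(n\ge1). \tag{2.4}$$
Since $m_i\le\mu_i(t)$, they also satisfy
$$\max\{h_i(b),h_i(b+1)\}=\tau,\qquad0\le b\le m_i-2. \tag{2.5}$$
Define
$$e_i(0)=0,\qquad e_i(b)=h_i(b)+\frac1{2N}\quad(1\le b<m_i),\qquad e_i(m_i)=\frac1{2N}.$$

*Step 1. A finite set of nodes.* Let $X=\ell_q^{d+1}$, with norm $|\cdot|$ and Alber functional $\psi$. The dimension $d$ is fixed in Step 5. We work in $C=\{x\in X:|x|\le3\}$ and rescale at the end. For a unit coordinate vector $f$, write $x[f]$ for the corresponding coordinate of $x$.

Let $f_0$ be the first coordinate vector. Among the other $d$, choose distinct *hidden vectors*
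$$f_*,\qquad u_1,\dots,u_K,\qquad w_1,\dots,w_N,\qquad v_{a,i,b}\quad(0\le a<K,\ 1\le i\le r,\ 1\le b\le m_i).$$
Let $L$ be their number. For $0\le a\le K$ and $0\le l\le N$, put
$$p_{a,l}=f_0+K^{-1/q}\sum_{j\le a}u_j+N^{-1/q}\sum_{j\le l}w_j,\qquad p=p_{K,N}+f_*.$$
Thus $|p_{a,l}|^q=1+a/K+l/N$ and $|p|^q=4$. Define
$$\Phi(x)=2q\,\psi(p,x),\qquad G(a,l)=2q(|p|^2-|p_{a,l}|^2).$$
The derivative of $B\mapsto2qB^{2/q}$ is at least $1$ on $[1,4]$. Hence
$$G(a,l)\ge1,\qquad G(a,l)-G(a',l')\ge\frac{a'-a}K+\frac{l'-l}N\quad(a'\ge a,\ l'\ge l). \tag{2.6}$$
The duality mapping of $\ell_q$ preserves supports. So, if $x$ vanishes on the support of $p-p_{a,l}$, then
$$\Phi(x)=G(a,l)+2q\,\psi(p_{a,l},x). \tag{2.7}$$

Put $B=|p_{a,l}|^q\ge1$ and $s=\alpha^q$, where $\alpha\ge0$. Direct computation gives
$$\psi(p_{a,l},\,p_{a,l}\pm\alpha v_{a,i,b})=B^{2/q}-2B(B+s)^{2/q-1}+(B+s)^{2/q}.$$
As a function of $s$, this vanishes at $0$, tends to infinity, and has derivative in $(0,2]$. So there is a unique $\alpha=\alpha(a,l,i,b)>0$ for which it equals $e_i(b)/(2q)$, and $\alpha^q\ge e_i(b)/(4q)$. In particular,
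$$\alpha\ge\omega\qquad\text{if }1\le b<m_i\text{ and }h_i(b)=\tau. \tag{2.8}$$

Call $p_{a,l}$ a *plain node* and
$$y^\pm_{a,l,i,b}=p_{a,l}\pm\alpha(a,l,i,b)\,v_{a,i,b}$$
a *marked node*. These nodes have *level* $a$ and *clock* $l$. The *$i$-phase* of $y^\pm_{a,l,i,b}$ is $b$. Plain nodes, and nodes marked with an index other than $i$, have $i$-phase $0$. By (2.7),
$$\Phi(p_{a,l})=G(a,l),\qquad\Phi(y^\pm_{a,l,i,b})=G(a,l)+e_i(b). \tag{2.9}$$
Since $|p_{a,l}|\le|p|\le2$ and $e_i(b)\le1$, (1.1) shows that every node lies in $C$. So every node is within distance $5$ of $p$.

Choose $0<\eta\le\omega/100$ so small that:

- all nonzero coordinates of nodes have absolute value at least $100\eta$;
- distinct nodes are at distance at least $100\eta$;
- $|\Phi(x)-\Phi(x')|\le\zeta$ whenever $x,x'\in C$ and $|x-x'|\le12L\eta$.

The duality mapping of $\ell_q$ is uniformly continuous on bounded sets. Hence $\eta$ can be chosen independently of $d$ and of the positions of the hidden vectors.

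*Step 2. The mappings.* Let $Q$ be a positive integer, fixed in Step 5, and put $\gamma=\eta/(3Q)$. The mappings depend on the positions of the hidden vectors, on a threshold
$$\theta\in\{\eta(1+j/Q):1\le j\le Q\},$$
and on a function $\iota:\{0,\dots,K-1\}\to\{0,1,\dots,r\}$. The value $\iota(a)$ names the mapping, if any, that can pass from level $a$ to level $a+1$.

Define the *reading* of $x\in C$ by the first applicable rule.

1. If $|x[f_*]|>\theta$, the reading is *terminal*.
2. If $|x-y|<6\theta$ for a marked node $y$, the reading is $y$. There is at most one such node.
3. Otherwise the reading is $p_{a,l}$, where $a=\max\{j:|x[u_j]|>\theta\}$ and $l=\max\{j:|x[w_j]|>\theta\}$, with $\max\emptyset=0$.

We need two properties of readings. The first is
$$x\text{ reads as the node }y\quad\Longrightarrow\quad\Phi(x)\ge\Phi(y)-\zeta. \tag{2.10}$$
Under rule 2, this follows from the choice of $\eta$. Under rule 3, delete the coordinates of $x$ on the support of $p-p_{a,l}$. This moves $x$ by at most $2L\eta$ within $C$, and (2.7) applies to the resulting point.

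The second property is
$$y\text{ a node},\ x\in[p,y]\quad\Longrightarrow\quad\text{the reading of }x\text{ is terminal or }y. \tag{2.11}$$
Write $x=y+s(p-y)$. If the reading is not terminal, then $s=x[f_*]\le\theta$, so $|x-y|\le5\theta$. This settles the case of a marked node. If $y$ is plain, the separation of the nodes excludes rule 2. The coordinates $x[u_j]$ and $x[w_j]$ exceed $\theta$ on the support of $y$ and lie in $[0,\theta]$ off it. So rule 3 gives $y$.

Now define $S_i:C\to C$. Put $S_ix=p$ if the reading of $x$ is terminal, has level $K$, or has clock $N$. Otherwise let the reading have level $a$, clock $l$ and $i$-phase $b$, and put
$$S_ix=\begin{cases}
p_{a+1,l+1},&\text{if }b\ge m_i-1\text{ and }\iota(a)=i,\\[2pt]
y^\pm_{a,l+1,i,b'},\quad b'=\min\{b+1,m_i\},&\text{otherwise.}
\end{cases} \tag{2.12}$$
The sign is $-$ if $x[v_{a,i,b'}]>\theta$, and $+$ otherwise.

Let $\mathcal G$ consist of the functions $x\mapsto|x[f]|$, for hidden vectors $f$, and $x\mapsto|x-y|/6$, for marked nodes $y$. Define
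$$\lambda(x)=\min\Big\{1,\ \gamma^{-1}\min_{g\in\mathcal G}|g(x)-\theta|\Big\},\qquad T_ix=p+\lambda(x)(S_ix-p).$$
Then $T_i$ maps $C$ into $C$, and $T_ip=p$. The function $\lambda$ is $\gamma^{-1}$-Lipschitz, and $S_i$ is locally constant where $\lambda>0$. If $S_ix=S_ix'$, then $|T_ix-T_ix'|\le5|x-x'|/\gamma$. Otherwise $\lambda$ vanishes somewhere on $[x,x']$, and
$$|T_ix-T_ix'|\le5(\lambda(x)+\lambda(x'))\le5|x-x'|/\gamma.$$
Thus $T_i$ is Lipschitz.

*Step 3. Verification of (1.2).* Once $d$ is fixed, use Lemma 1.7 to place $X$ in $E$ so that $2q|\phi-\psi|\le\zeta$ on $C\times C$. One embedding serves for all the tuples. Write $\Phi_E(x)=2q\,\phi(p,x)$.

Suppose $T_i^nx\ne p$. Then $x$ reads as a node $y_0$, say with level $a$, clock $l$ and $i$-phase $b$. Each $y_j=S_iT_i^{j-1}x$, $1\le j\le n$, is a node, and $T_i^jx\in[p,y_j]$. By (2.11), $T_i^jx$ reads as $y_j$ for $j<n$. So $y_n$ has clock $l+n\le N$. This already proves that $T_i^{N+1}\equiv p$, and hence $F(T_i)=\{p\}$.

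We claim that
$$\Phi(y_n)\le\Phi(y_0)+h_i(n)-\frac1{2N}. \tag{2.13}$$
By (2.9), $\Phi(y_0)\ge G(a,l)+e_i(b)$. If the level of $y_n$ exceeds $a$, then (2.6) gives
$$\Phi(y_n)\le G(a,l)-\frac1K-\frac1N+\tau+\frac1{2N}\le G(a,l)-\frac1{2N}.$$
If its level is $a$, then its $i$-phase is $b''=\min\{b+n,m_i\}$. By (2.4) and the definition of $e_i$, we have $e_i(b'')\le e_i(b)+h_i(n)+1/(2N)$. Also $G(a,l+n)\le G(a,l)-1/N$. This proves (2.13) in both cases.

Lemma 1.6, (2.13) and (2.10) now yield
$$\Phi_E(T_i^nx)\le\Phi_E(y_n)\le\Phi_E(x)+h_i(n)+3\zeta-\frac1{2N}.$$
By (2.6) and (2.10), $\Phi_E(x)\ge1-2\zeta$. Since $h_i(n)\le1/2$, it follows that
$$h_i(n)\le h_i(n)\Phi_E(x)+\zeta\le(k_{i,n}-1)\Phi_E(x)+\zeta.$$
As $4\zeta=1/(2N)$, we obtain $\phi(p,T_i^nx)\le k_{i,n}\phi(p,x)$. This inequality is trivial when $T_i^nx=p$.

*Step 4. Residuals.* Suppose $(T_ix)[f_*]\le1/2$. Then $S_ix\ne p$ and $\lambda(x)\ge1/2$. Let $a<K$ and $b$ be the level and the $i$-phase of the reading of $x$. We show that
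$$b\le m_i-2\ \text{ or }\ \iota(a)=i\quad\Longrightarrow\quad|x-T_ix|>2\omega/5. \tag{2.14}$$
By (2.5), it suffices to consider three cases.

- Let $b\ge m_i-1$ and $\iota(a)=i$. Then $(T_ix)[u_{a+1}]=K^{-1/q}\ge\omega$, whereas $|x[u_{a+1}]|\le12\eta$.
- Let $b\le m_i-2$ and $h_i(b+1)=\tau$. By (2.8) and the choice of sign, the coordinates of $x$ and $T_ix$ at $v_{a,i,b+1}$ differ by at least $\omega/2-2\eta$.
- Let $b\le m_i-2$ and $h_i(b)=\tau$. Then $b\ge1$ and $|x[v_{a,i,b}]|\ge\omega-12\eta$, whereas $(T_ix)[v_{a,i,b}]=0$.

Since $\eta\le\omega/100$, (2.14) follows.

Now let $z\in C$ satisfy $|z[f_*]|\le\eta$. If $\iota$ never takes the value $0$, we claim that
$$\max_i\rho_{T_i}(z)\ge\omega/5. \tag{2.15}$$
Otherwise, for each $i$ there is $x^i\in C$ with $|z-x^i|<\omega/5$ and $|z-T_ix^i|<\omega/5$. Then $(T_ix^i)[f_*]\le1/2$. Let $a_i$ be the level of the reading of $x^i$. By (2.14), $\iota(a_i)\ne i$, so $S_ix^i$ also has level $a_i$.

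If $a_i<a_j$, the coordinates of $T_ix^i$ and $T_jx^j$ at $u_{a_j}$ differ by $\lambda(x^i)K^{-1/q}\ge\omega/2$. This is impossible, since both points are within $\omega/5$ of $z$. Hence all the $a_i$ have a common value $a$, and $i=\iota(a)$ gives a contradiction.

In case (B) we claim that, for any $\iota$,
$$\max_{i=1,2}\|z-T_iz\|>2\omega/5. \tag{2.16}$$
Otherwise $(T_iz)[f_*]\le1/2$ for $i=1,2$. For at least one of these indices, the reading of $z$ has $i$-phase $0=m_i-2$. This contradicts (2.14).

*Step 5. A method is unlikely to find $f_*$.* Choose the positions of the hidden vectors and the threshold $\theta$ uniformly at random. In case (A), let each $\iota(a)$ equal $i$ with probability $m_i/m$. All these choices are independent. In case (B), put $\iota\equiv0$.

Fix a deterministic method. We compare its true run with an *auxiliary run*. In that run, a hidden vector is *revealed* once it has appeared in the support of an answer. A call $(i,x)$ is answered by the rules defining $S_ix$, with one change. The conditions $|x[f]|>\theta$ and $x[f]>\theta$ are declared false if $f$ is unrevealed. The condition $|x-y|<6\theta$ is declared false if the support of $y$ contains an unrevealed vector. We bound the probabilities of three events in the auxiliary run.

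*Event 1: some queried or returned point $x$ has $|x[f]|>\eta$ for a vector $f$ that is unrevealed at that time.* The run uses the position of a hidden vector only from the moment it is revealed. Given $\theta$, $\iota$ and the run so far, each unrevealed vector is therefore uniform over at least $d-L$ positions. A point of $C$ has at most $(3/\eta)^q$ coordinates of absolute value greater than $\eta$. So the probability is at most
$$\frac{(N+1)L(3/\eta)^q}{d-L}.$$
Fix $d>L$ so that this is at most $1/8$.

*Event 2: some queried point has $\lambda(x)<1$.* Condition on the positions of the hidden vectors. Every answer is a node or $p$. Let $P$ be the number of these points, which do not depend on $\theta$ or $\iota$. All possible queries lie in a set of at most $P^N$ points, also independent of $\theta$ and $\iota$. For each such point $x$ and each $g\in\mathcal G$, at most one threshold satisfies $|g(x)-\theta|<\gamma$. So the probability is at most $P^N(L+P)/Q$. Fix $Q$ so that this is at most $1/8$.

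*Event 3: $f_*$ is revealed.* Before this happens, no reading is terminal. The level and the clock of a reading are then at most the largest level and clock of the earlier answers, and both are $0$ at the first call. So the clock of the $n$th reading is at most $n-1<N$. Thus $f_*$ can be revealed only after every level $0,\dots,K-1$ has been *passed*, that is, after the first line of (2.12) has been used at each of them. In case (B) this never happens.

In case (A), say that a call $(i,x)$ has *type* $(a,i,b)$ if its reading has level $a$ and $i$-phase $b$. A call of type $(a,i,b)$ with $b\ge1$ requires $v_{a,i,b}$ to be revealed. It is therefore preceded by a call of type $(a,i,b-1)$. Say that a call of type $(a,i,b)$ *tests $i$ at level $a$* if $b\ge m_i-1$. A run containing such a test has at least $m_i$ calls of types $(a,i,\cdot)$. The value $\iota(a)$ affects the run only through tests at level $a$.

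Fix $a$, and consider the auxiliary run with $\iota(a)$ replaced by $0$. Let $i_1,i_2,\dots$ be the distinct indices it tests at level $a$, in order of first appearance. This list is independent of $\iota(a)$. Call level $a$ *cheap* if $\iota(a)=i_j$ for some $j$ with
$$m_{i_1}+\dots+m_{i_j}\le m/8.$$
By the distribution of $\iota(a)$, this has probability at most $1/8$.

The modified and unmodified auxiliary runs make the same calls up to and including the first test of $\iota(a)$ at level $a$. Hence passing a level that is not cheap takes more than $m/8$ calls at that level. Since $N\le Km/16$, all the levels can be passed only if at least $K/2$ of them are cheap. The expected number of cheap levels is at most $K/8$. By Markov's inequality, Event 3 has probability at most $1/4$.

With probability at least $1/2$, none of the three events occurs. Outside Event 1, every condition declared false is really false, so the auxiliary answers are the values $S_ix$. Outside Event 2, these equal $T_ix$. The auxiliary run is then the true run. Outside Events 1 and 3, its output satisfies $|z[f_*]|\le\eta$. So (2.15) holds in case (A), and (2.16) holds in case (B).

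Finally, replace $C$ by $C/4$ and $T_i$ by $x\mapsto T_i(4x)/4$. The new domain lies in the unit ball of $E$, and (1.2) is preserved by homogeneity. The residuals are divided by $4$, and $\omega/20>\varepsilon$. ∎

When $k_{i,n}\to1$, the mappings just constructed satisfy every hypothesis that Theorem L places on $T$ and $S$. So uniform asymptotic regularity and boundedness of $F$ do not remove the lower bound.

Fix $E$ and $\mathbf k_1,\dots,\mathbf k_r$. Call a problem *normalized* if the $T_i$ are closed and $\mathbf k_i$-quasi-ϕ-Lipschitzian, and the unit ball contains $x_1$ and a common fixed point. Let $\mathcal N(\varepsilon)$ be the least positive integer $N$ with the following property: for each $C$ and $x_1$, some randomized method with $N$ evaluations achieves $\max_i\rho_{T_i}(z)\le\varepsilon$ with probability at least $2/3$ on every normalized problem. Put $\mathcal N(\varepsilon)=\infty$ if there is no such $N$. Define $\mathcal N^*(\varepsilon)$ in the same way, using $\max_i\|z-T_iz\|$.

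**Corollary 2.4.** *Let $E$ be smooth and $q$-uniformly convex with constant $\kappa$, and let $\ell_q$ be finitely representable in $E$. If all the $\mu_i$ are finite, then*
$$\tfrac1{32}\Psi\big((100\varepsilon)^q\big)\le\mathcal N(\varepsilon)\le\Psi(c\varepsilon^q),\qquad0<\varepsilon\le1/200,$$
*where $c>0$ depends only on $q$ and $\kappa$. The deterministic iteration of Theorem 2.1 achieves the upper bound. If some $\mu_i$ takes the value $\infty$, then $\mathcal N(\varepsilon)=\infty$ for all small $\varepsilon$.*

**Proof.** For a normalized problem, (1.1) allows $R=8$ in Theorem 2.1, and then $M\le4$. This gives the upper bound. Suppose a randomized method succeeds with probability at least $2/3$ on every tuple in Theorem 2.3(A). By averaging (Yao's principle), some deterministic method succeeds with probability at least $2/3$ on the random tuple. This contradicts that theorem, and both remaining assertions follow. ∎

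For the usual residual we obtain a dichotomy.

**Corollary 2.5.** *Let $E$ and $c$ be as in Corollary 2.4, and let all the $\mu_i$ be finite. If $k_{i,1}>1$ for at most one index $i$, then*
$$\mathcal N(\varepsilon)\le\mathcal N^*(\varepsilon)\le\Psi\big(c(\varepsilon/2)^q\big),\qquad0<\varepsilon\le1.$$
*Otherwise $\mathcal N^*(\varepsilon)=\infty$ for all small $\varepsilon$.*

**Proof.** The last assertion follows from Theorem 2.3(B) by averaging, and $\mathcal N\le\mathcal N^*$ by Remark 1.1. Suppose $k_{i,1}=1$ for all $i\ne1$, so that $\mu_i\equiv1$ for these indices. In Theorem 2.1, replace every $y_{n,i}$ by $y_{n,1}$. The cost of a step is unchanged. Inequality (2.1) still holds, because $\phi(w,T_iy_{n,1})\le\phi(w,y_{n,1})$ for $i\ne1$. The proof therefore applies as before. At accuracy $\varepsilon/2$, it gives a point $y=y_{n(s),1}$ with $\|y-T_iy\|\le\varepsilon$ for every $i$. ∎

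**Corollary 2.6.** *Let $E$ be an infinite-dimensional $L^p$ space, $1<p<\infty$, and put $q=\max\{2,p\}$. Alternatively, let $E$ be any infinite-dimensional smooth $2$-uniformly convex space, and put $q=2$. Then Corollaries 2.4 and 2.5 apply. For $r$ mappings with a common sequence $\{k_n\}$ and $0<\varepsilon\le1/200$,*
$$\mathcal N(\varepsilon)\asymp\begin{cases}
r\,\varepsilon^{-q},&k_n=1,\\
r\,\varepsilon^{-q}\log(1/\varepsilon),&k_n=1+2^{-n},\\
r\,\varepsilon^{-q(1+1/a)},&k_n=1+n^{-a},\ a>0,
\end{cases}$$
*with constants independent of $r$ and $\varepsilon$.*

**Proof.** Such an $L^p$ space is smooth and $\max\{2,p\}$-uniformly convex, and it contains $\ell_p$ isometrically [21]. For $q=2$, use Dvoretzky's theorem. A nonincreasing sequence has $\hat k_n=k_n$ for $n\ge1$. So for $0<t\le1/4$, the function $\mu_{\mathbf k}(t)$ has order $1$, $\log(1/t)$ and $t^{-1/a}$, respectively. ∎

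**Remark 2.7.** The bounds count evaluations of the mappings, and not the work of computing projections. The lower bounds are worst cases over domains and mappings. In Theorem 2.3, the dimension of the domain and the Lipschitz constants depend on $\varepsilon$ and $N$, and no optimality is claimed when either is prescribed in advance.
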